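# One Eigenvalue Governs Iterated Barycentric Subdivision: the Exact Cost of Simplicial-Map Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical estimate says that $t$ barycentric subdivisions multiply the mesh of an $n$-dimensional complex by at most $(n/(n+1))^t$. We find the best possible replacement for this estimate, for every $n$ and $t$. Up to a factor of two, the mesh of every finite pure complex is multiplied by $\rho_n^t$, where $\rho_n$ is the eigenvalue of an explicit sorting-and-averaging map. For triangles, $\rho_2=(1+\sqrt7)/6$. We deduce the exact complexity exponent of the two-hidden-layer networks obtained by simplicial approximation, and we show how far it can be lowered by choosing better weights, by refining adaptively, or by changing the homeomorphism of the triangulation.

## 1. Introduction

The Universal Approximation Theorem [4, 7] guarantees that a good network exists but does not exhibit one. Paluzo-Hidalgo, Gonzalez-Diaz and Gutiérrez-Naranjo [11] proposed an explicit construction for functions between triangulated spaces. They subdivide both complexes barycentrically, take a simplicial approximation, and encode it in two hidden layers. Their estimate of the size of this network rests on the textbook inequality [10]

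$$\operatorname{mesh}(\operatorname{Sd}^tK)\le\Big(\frac n{n+1}\Big)^t\operatorname{mesh}(K),\qquad n=\dim K. \tag{1}$$

This inequality is sharp for $t=1$. However, the worst simplex for one step does not reproduce itself, so (1) determines neither the true rate nor the true size of the network.

Earlier work on the geometry of the iteration has concentrated on shapes, and shows that a typical triangle becomes flat [1, 5, 8]. Uniform approximation depends on the extreme simplices instead. Good worst-case rates are known for other schemes, such as bisection [15] and edgewise subdivision [6], and a quantitative simplicial approximation theorem that avoids barycentric subdivision appears in [3]. Tinarrage [16, Remark 5] obtains an asymptotic contraction factor of at most $1/\sqrt2$ for Delaunay refinement, and records $n/(n+1)$ as the best bound for barycentric subdivision. We have not found the true barycentric rate in the literature for any $n\ge2$.

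We determine that rate in every dimension. It is an algebraic number $\rho_n$, and every finite pure $n$-dimensional complex satisfies

$$\tfrac12\,\rho_n^t\le\frac{\operatorname{mesh}(\operatorname{Sd}^tK)}{\operatorname{mesh}(K)}\le2\rho_n^t\qquad\text{for all }t\ge0 .$$

We also prove that $\rho_n=1-\beta/n+o(1/n)$, where $\beta\in[1+\log2,\,2]$ is given by a variational formula. The consequences for networks are expressed through

$$\kappa_n=\frac{\log (n+1)!}{\log(1/\rho_n)}\sim\frac{n^2\log n}{\beta}.$$

1. The algorithm of [11] has an exact worst-case exponent on Lipschitz maps. When both complexes have dimension $n$, it is asymptotic to $n^3\log^2n/\beta^2$.
2. Even with the best simplicial map, error $\epsilon$ requires width of order $\epsilon^{-\kappa_n}$. This holds for every non-constant smooth function with values in $[0,1]$ that is not represented exactly.
3. Adaptive refinement leaves the worst-case exponent at $(1-o(1))\kappa_n$ as $n\to\infty$.
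4. The best homeomorphism in the triangulation lowers the exponent for real-valued Lipschitz functions to exactly $\log_2(n+1)!$.

For comparison, edgewise subdivision gives the exponent $n$.

The number $\rho_n$ is the joint spectral radius of $(n+1)!$ matrices. Bounding such a radius by an adapted norm goes back to Rota and Strang [13], and our comparison arguments are standard in nonlinear Perron–Frobenius theory [9]. The main new step is Proposition 2, which reduces all these matrices to one monotone map.

Section 2 fixes the terminology. Section 3 proves the sharp mesh bound, and Section 4 treats high dimension. Section 5 counts the subdivisions needed for simplicial approximation. Section 6 studies the three ways of reducing the complexity. Section 7 works out low dimensions, and Section 8 concludes.

## 2. Background

All complexes are finite, pure, of positive dimension, and lie in a Euclidean space. We write $n=\dim K$ and $m=\dim L$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$. Positive constants $c,c'$ never depend on $\epsilon$ or on the number of subdivisions.

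### 2.1. Simplicial Complexes

**Definition 1.** Each ordering $v_0,\dots,v_n$ of the vertices of an $n$-simplex determines a *child* $(b_0,\dots,b_n)$, where
$$b_k=\frac{v_0+\dots+v_k}{k+1}.$$
The barycentric subdivision $\operatorname{Sd}K$ consists of the children of the maximal simplices of $K$ and their faces. The maximal simplices of $\operatorname{Sd}^t\sigma$ are the *$t$-th descendants* of $\sigma$. The *mesh* of a complex is the length of its longest edge.

**Definition 2.** The open star $\operatorname{st}(v)$ of a vertex is the set of points whose barycentric coordinate at $v$ is positive. A continuous map $g:|K|\to|L|$ satisfies the *star condition* if, for each vertex $v$ of $K$, there is a vertex $\varphi(v)$ of $L$ with $g(\operatorname{st}(v))\subseteq\operatorname{st}(\varphi(v))$.

The condition is written with closed stars in [11]. We use open stars, as the following theorem requires.

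**Theorem 1** ([10, §14]). *Under the star condition, $\varphi$ extends linearly to a simplicial map $\varphi_c$, and $g(x)$ and $\varphi_c(x)$ always lie in a common simplex. In particular, $\|g-\varphi_c\|\le\operatorname{mesh}(L)$ in the uniform norm.*

### 2.2. Simplicial-Map Networks

Let $K$ and $L$ have $N_K$ and $N_L$ maximal simplices. The network that [11] associates with a simplicial map $\varphi_c:|\operatorname{Sd}^{t_1}K|\to|\operatorname{Sd}^{t_2}L|$ has one neuron for each vertex of each maximal simplex. Its *complexity*, the larger of its two hidden widths, is
$$C(t_1,t_2)=\max\big\{N_K(n+1)\,((n+1)!)^{t_1},\ N_L(m+1)\,((m+1)!)^{t_2}\big\}.$$

Only this number and the map $\varphi_c$ matter below. The activation functions play no role. Using one neuron per vertex, as in [12], does not change the order of growth, since $\operatorname{Sd}^tK$ has a vertex inside each maximal simplex of $\operatorname{Sd}^{t-1}K$.

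**Definition 3.** Let $g:|K|\to|L|$ be continuous and let $\epsilon>0$.

- The *complexity of the algorithm* of [11] is $C_{\rm st}(g,\epsilon)=C(t_1,t_2)$. Here $t_2$ is the least integer with $\operatorname{mesh}(\operatorname{Sd}^{t_2}L)\le\epsilon$, and $t_1$ is then the least integer for which $g$ satisfies the star condition from $\operatorname{Sd}^{t_1}K$ to $\operatorname{Sd}^{t_2}L$.
- The *minimal complexity* $C_{\min}(g,\epsilon)$ is the least $C(t_1,t_2)$ for which some simplicial map satisfies $\|g-\varphi_c\|\le\epsilon$.

## 3. Barycentric Subdivisions and Sorted Averages

This section shows that one nonlinear map controls the mesh.

**Definition 4.** For $z\in[0,\infty)^n$, let $S_k(z)$ be the sum of its $k$ largest coordinates. Put
$$F(z)_k=\frac{S_k(z)}{k+1}\quad(1\le k\le n),\qquad \mu_n(t)=\max_k F^t(\mathbf 1)_k .$$

The map $F$ is continuous, monotone and positively homogeneous. Let $B$ be the $n\times n$ matrix with $B_{ki}=1/(k+1)$ for $i\le k$ and zeros elsewhere. For each permutation matrix $P$ we have $BPz\le F(z)$, with equality if $P$ sorts $z$ in decreasing order.

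These matrices have a geometric meaning. Fix a point $v$ and a linear functional $\ell$. The *vector* of a simplex $(v,v_1,\dots,v_n)$ is $z=(\ell(v_i-v))_{i=1}^n$. If we keep $v$ first and permute the other vertices by $P$, then Definition 1 gives

$$\text{vector of the child}=BPz. \tag{2}$$

**Proposition 1.** *There is a unique number $\rho_n$ for which $F(y)=\rho_ny$ has a solution with positive coordinates. Fix such a solution with $\max_k y_k=1$. Then:*

*(a) If $z$ has positive coordinates and $F(z)\le\lambda z$, then $\rho_n\le\lambda$.*

*(b) The number $\rho_n$ is the largest spectral radius among the matrices $BP$. In particular, it is algebraic of degree at most $n$.*

*(c) We have $\frac{n+1}{n+3}\le\rho_n\le\frac n{n+1}$, and $y_k\ge\frac12$ for all $k$.*

**Proof.** The map $F$ sends non-zero vectors to positive vectors. Brouwer's theorem, applied to $z\mapsto F(z)/\sum_kF(z)_k$ on the standard simplex, gives $y$ and $\rho=\rho_n$.

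For (a), scale $z$ so that $y\le z$. Then $\rho^ty=F^t(y)\le\lambda^tz$ for all $t$, so $\rho\le\lambda$. Uniqueness follows.

For (b), let $z\ge0$ be an eigenvector of $BP$ for its spectral radius $\lambda$, scaled so that $z\le y$. Then $\lambda^tz\le F^t(z)\le\rho^ty$, so $\lambda\le\rho$. Equality holds when $P$ sorts $y$.

The upper bound in (c) is (a) with $z=\mathbf 1$. For the lower bound, let $P$ reverse the coordinates. Then $BP=\Delta^{-1}A$, where $\Delta=\operatorname{diag}(2,\dots,n+1)$ and $A$ is the symmetric zero-one matrix with $A_{kj}=1$ exactly when $j+k>n$. Thus $BP$ is similar to $\Delta^{-1/2}A\Delta^{-1/2}$. The Rayleigh quotient of this matrix at $\Delta^{1/2}\mathbf 1$ is
$$\frac{\sum_{k=1}^n k}{\sum_{k=1}^n(k+1)}=\frac{n+1}{n+3}.$$

Finally, let $a=\min_ky_k$. Since $S_k(y)\ge1+(k-1)a$, we have $\rho a\ge\min\{\frac12,a\}$. As $\rho<1$, this forces $a\ge\frac12$. ∎

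Formula (2) only describes distances from a vertex that survives the subdivision. The next proposition shows that distances from the new vertices obey the same bound.

**Definition 5.** An $n$-simplex is *$z$-bounded* if
$$\sum_{w\in W}\|w-v\|\le S_{|W|}(z)$$
for every vertex $v$ and every non-empty set $W$ of other vertices.

**Proposition 2.** *Every child of a $z$-bounded simplex is $F(z)$-bounded.*

**Proof.** For $0\le j<k\le n$, we have
$$b_k-b_j=\frac1{k+1}\sum_{i=j+1}^k(v_i-b_j)=\frac1{j+1}\sum_{a=0}^j\ \frac1{k+1}\sum_{i=j+1}^k(v_i-v_a).$$
Applying the hypothesis at each $v_a$ gives
$$\|b_k-b_j\|\le\frac{S_{k-j}(z)}{k+1}\le\min\{F(z)_k,\ F(z)_{k-j}\}.$$
The last step uses $S_{k-j}(z)\le S_k(z)$ for the first entry, and $k+1\ge k-j+1$ for the second.

Now fix $j$. By the second entry, the distances from $b_j$ to $b_{j-1},\dots,b_0$ are at most $F(z)_1,\dots,F(z)_j$, respectively. By the first entry, the distances from $b_j$ to $b_{j+1},\dots,b_n$ are at most $F(z)_{j+1},\dots,F(z)_n$. Each coordinate of $F(z)$ is used exactly once. Hence any $k$ of these distances add up to at most $S_k(F(z))$. ∎

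We can now state the sharp form of (1).

**Theorem 2.** *For every $n$-dimensional complex $K$ and every $t\ge0$,*
$$\tfrac12\,\mu_n(t)\le\frac{\operatorname{mesh}(\operatorname{Sd}^tK)}{\operatorname{mesh}(K)}\le\mu_n(t),\qquad\text{and}\qquad\rho_n^t\le\mu_n(t)\le2\rho_n^t .$$
*For every $n$ and $t$, the upper bound $\mu_n(t)$ is best possible. The lower bound is witnessed, for all $t$, by edges at one fixed vertex of $K$.*

**Proof.** Scale so that $\operatorname{mesh}(K)=1$. Every maximal simplex is $\mathbf 1$-bounded. By Proposition 2, its $t$-th descendants are $F^t(\mathbf 1)$-bounded, so their edges have length at most $\mu_n(t)$.

For the other direction, suppose that $\|\ell\|=1$ and that a simplex has vector $z\ge0$ at $v$. Sorting at every step of (2) gives a $t$-th descendant with vector $F^t(z)$. This descendant has an edge at $v$ of length at least $\max_kF^t(z)_k$.

First apply this to the simplex with vertices $0,\ e_1,\ e_1+\eta e_2,\dots,e_1+\eta e_n$, taking $v=0$ and $\ell$ the first coordinate. Its vector is $\mathbf 1$, and its diameter tends to $1$ as $\eta\to0$. Hence $\mu_n(t)$ cannot be lowered.

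Next, let $[v,v']$ be a longest edge of $K$, let $\sigma$ be a maximal simplex containing it, and put $\ell(x)=\langle x,v'-v\rangle$. For each vertex $w$ of $\sigma$, the numbers $\ell(w-v)$ and $\ell(v'-w)$ are at most $1$ and add up to $1$. So both are non-negative. After exchanging $v$ and $v'$ if necessary, the coordinates of the vector $z$ of $\sigma$ at $v$ have sum at least $(n+1)/2$. Thus $S_k(z)\ge k/2$, and so $F^t(z)\ge\frac12F^t(\mathbf 1)$ for $t\ge1$. The case $t=0$ is trivial.

Finally, apply $F^t$ to the inequalities $y\le\mathbf 1\le2y$. ∎

## 4. Contraction Rate in High Dimension

By Proposition 1, the gap $1-\rho_n$ has order $1/n$. We now identify its leading term.

**Definition 6.** For a bounded Riemann integrable function $h:[0,1]\to[0,\infty)$, put
$$\Gamma(h)=\inf_E\Big(\frac{1+\int_Eh}{|E|}-h(|E|)\Big),$$
where $E$ ranges over the measurable subsets of $[0,1]$ with measure $|E|>0$. Let $\beta=\sup_h\Gamma(h)$.

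We first need to know that most coordinates of $y$ are close to $1$. Write $\rho=\rho_n$ and $d_k=1-y_k$. Let $D_k$ be the sum of the $k$ smallest among $d_1,\dots,d_n$. The equation $F(y)=\rho y$ becomes

$$(k+1)(1-\rho+\rho d_k)=1+D_k. \tag{3}$$

It also holds for $k=0$ if we set $d_0=1$ and $D_0=0$.

**Proposition 3.** *For $n\ge2$, we have $1+D_n\le e\,(1+4\log(n+1))$.*

**Proof.** Choose $r$ with $d_r=0$. By (3) and Proposition 1(c),
$$1\le1+D_r=(r+1)(1-\rho)<2,\qquad\text{and hence}\qquad r+1\ge\frac{n+3}2 .$$
Put $T_k=1+d_1+\dots+d_k$.

For $k\le r$, equation (3) and $\rho\ge\frac12$ give $d_k\le4/(k+1)$. Hence $T_r\le1+4\log(n+1)$.

For $k>r$, we have $\rho(k+1)\ge(n+1)/2$ and $1+D_k\le T_k$. Equation (3) gives $d_k\le2T_k/(n+1)$, that is, $T_k\le(1+\frac2{n-1})T_{k-1}$. There are at most $(n-1)/2$ such indices, so $T_n\le eT_r$. ∎

**Theorem 3.** *As $n\to\infty$, we have $n(1-\rho_n)\to\beta$. Moreover, $1+\log2\le\beta\le2$.*

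**Proof.** *Lower limit.* Let $\gamma=\Gamma(h)>0$ and $H=\gamma+\sup h$. For large $n$, the vector $z_k=1-h(k/n)/n$ is positive. Let $r_n$ be the difference between the upper and lower Darboux sums of $h$ on $n$ equal intervals, so that $r_n\to0$.

Given $k$, let $E$ be the union of the intervals $(\frac{i-1}n,\frac in]$ over the indices $i$ of the $k$ largest coordinates of $z$. Then
$$k+1-S_k(z)\ge1+\int_Eh-r_n\ge\frac kn\big(h(k/n)+\gamma\big)-r_n .$$
If $k+1\ge n/H$, it follows that
$$n\big(1-F(z)_k\big)\ge h(k/n)+\gamma-\delta_n,\qquad\text{where }\delta_n=H^2/n+Hr_n .$$
If $k+1<n/H$, the same inequality holds, because $n(1-F(z)_k)\ge n/(k+1)>H$. Since $z_k\le1$, for large $n$ we obtain
$$F(z)_k\le z_k-\frac{\gamma-\delta_n}n\le\Big(1-\frac{\gamma-\delta_n}n\Big)z_k .$$
Proposition 1(a) gives $n(1-\rho_n)\ge\gamma-\delta_n$. Therefore $\liminf n(1-\rho_n)\ge\beta$. Proposition 1(c) then gives $\beta\le2$.

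*Upper limit.* Fix $n$. Let $h=n\rho d_k$ on $(\frac kn,\frac{k+1}n]$ for $0\le k<n$, and let $h(0)=0$. Suppose that $s=|E|$ lies in the $k$-th of these intervals. Since $|E|\ge k/n$ and $d_0\ge d_n$, we have $\int_Eh\ge\rho D_k$. Using (3) and $D_k\le kD_n/n$, we get
$$\frac{1+\int_Eh}s\ge\frac{n(1+D_k)}{k+1}-\frac{n(1-\rho)D_k}{k+1}\ge h(s)+n(1-\rho)-(1-\rho)D_n .$$
By Proposition 3, this shows that $\beta\ge n(1-\rho_n)-O(\log n/n)$.

*Lower bound for $\beta$.* Take $\gamma=1+\log2$ and $h(s)=\min\{\gamma,\max\{1/s-\gamma,0\}\}$, with $h(0)=\gamma$. The integral of $h$ is $\log2$. If $s=|E|\le1/\gamma$, then $h(s)+\gamma\le1/s$. If $s>1/\gamma$, then $h(s)=0$ and
$$1+\int_Eh\ge1+\log2-\gamma(1-s)=\gamma s .$$
Hence $\Gamma(h)\ge\gamma$. ∎

## 5. Simplicial Approximation Theorem Quantified

The star condition compares the longest simplices of the domain with the thinnest simplices of the target. We therefore need a second rate.

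**Definition 7.** The *thickness* $\omega(\sigma)$ of a simplex is the least distance between two of its disjoint faces. The thickness $\omega(L)$ is the minimum over the maximal simplices of $L$.

Write $\operatorname{osc}_\sigma\ell=\max_\sigma\ell-\min_\sigma\ell$. The convex body
$$\sigma-\sigma=\Big\{\sum c_iv_i:\ \sum c_i=0,\ \sum|c_i|\le2\Big\}$$
has support function $\operatorname{osc}_\sigma$. Its boundary consists of the differences of points in disjoint faces. Computing its inradius in both ways gives

$$\omega(\sigma)=\min_\ell\ \operatorname{osc}_\sigma\ell, \tag{4}$$

where $\ell$ ranges over the affine functions on $\sigma$ with gradient of norm one. In particular, barycentric coordinates are $1/\omega(\sigma)$-Lipschitz on $\sigma$.

**Proposition 4.** *There is a number $\theta_m$ such that $\omega(\operatorname{Sd}^tL)^{-1/t}\to\theta_m$ for every $m$-dimensional complex $L$. We have $\theta_1=2$, $\theta_2=6\rho_2$, and*
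$$2m-O(m^{1/3})\le\theta_m\le2m .$$

**Proof.** Let $a_t$ be the maximum of $\operatorname{osc}_\sigma\ell/\operatorname{osc}_{\sigma'}\ell$ over non-constant affine functions $\ell$ and $t$-th descendants $\sigma'$ of an $m$-simplex $\sigma$. By affine invariance, $a_t$ does not depend on $\sigma$, so $a_{s+t}\le a_sa_t$. Hence $\theta_m=\lim a_t^{1/t}$ exists. By (4),
$$\omega(\sigma)\le a_t\,\omega(\operatorname{Sd}^t\sigma)\le\operatorname{diam}\sigma,$$
which proves the first assertion.

The value $\theta_1=2$ is clear. The thickness of a triangle is twice its area divided by its diameter, and each child has one sixth of the area. Theorem 2 therefore gives $\theta_2=6\rho_2$.

In general, the values $u_k=\ell(b_k)$ on a child determine the values $x_k=\ell(v_k)$ on its parent:

$$x_0=u_0,\qquad x_k=(k+1)u_k-ku_{k-1}. \tag{5}$$

If all $u_k$ lie in $[0,1]$, then $x_k\in[-k,k+1]$. Two values with distinct indices thus differ by at most $2m$, and so $\theta_m\le a_1\le2m$.

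For the lower bound, fix $1\le r\le m$ and put $\alpha=\pi/(2r+1)$. Say that $u$ has *size* $s>0$ if $u_0=\dots=u_{m-r}=0$, the last $r$ entries alternate in sign, and
$$|u_{m-r+i}|\ge s\sin(2i\alpha)\qquad(1\le i\le r).$$
We use the identity
$$\sin(2i\alpha)+\sin(2(i-1)\alpha)=2\cos\alpha\,\sin(2(r+1-i)\alpha).$$
It shows that applying (5), and then reversing the last $r$ entries, gives a vector of size $2(m-r+1)s\cos\alpha$. The reversal only relabels the vertices of the parent, so the step can be repeated to pass to earlier ancestors. Hence $\theta_m\ge2(m-r+1)\cos\alpha$. Now take $r=\lceil m^{1/3}\rceil$. ∎

**Theorem 4.** *As $\epsilon\to0$, the supremum of $C_{\rm st}(g,\epsilon)$ over all 1-Lipschitz maps $g:|K|\to|L|$ is $\epsilon^{-\kappa_{n,m}+o(1)}$, where*
$$\kappa_{n,m}=\max\Big\{\kappa_m,\ \kappa_n\,\frac{\log\theta_m}{\log(1/\rho_m)}\Big\}.$$
*In particular, $\kappa_{n,1}=\kappa_n$ and $\kappa_{n,n}\sim n^3\log^2n/\beta^2$.*

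**Proof.** By Theorem 2, $t_2=\log(1/\epsilon)/\log(1/\rho_m)+O(1)$. Put $\omega=\omega(\operatorname{Sd}^{t_2}L)$. By Proposition 4, it suffices to show that the worst value of $t_1$ is $\log(1/\omega)/\log(1/\rho_n)+O(1)$.

Suppose that $\operatorname{mesh}(\operatorname{Sd}^tK)<\omega/(m+1)$, and let $v$ be a vertex of $\operatorname{Sd}^tK$. Choose a vertex $w$ of $\operatorname{Sd}^{t_2}L$ whose barycentric coordinate satisfies $\lambda_w(g(v))\ge1/(m+1)$. Each point of $|L|$ shares a simplex of $\operatorname{Sd}^{t_2}L$ with all sufficiently close points of $|L|$. Hence $\lambda_w\circ g$ has pointwise Lipschitz constant at most $1/\omega$, and it is $1/\omega$-Lipschitz on every segment in $|K|$. It is therefore positive on $\operatorname{st}(v)$. So the star condition holds, and Theorem 2 gives the upper bound on $t_1$.

Conversely, choose points $p,q$ at distance $\omega$ in disjoint faces of one simplex of $\operatorname{Sd}^{t_2}L$. No open star contains both. With $v$ the fixed vertex from Theorem 2, define the 1-Lipschitz map
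$$g(x)=p+\min\{\|x-v\|/\omega,\ 1\}\,(q-p).$$
As long as $\frac12\rho_n^t\operatorname{mesh}(K)>\omega$, the image of the open star of $v$ in $\operatorname{Sd}^tK$ contains both $p$ and $q$. The star condition then fails, which gives the lower bound on $t_1$.

The last two assertions follow from $\rho_1=\frac12$, Theorem 3 and Proposition 4. ∎

## 6. Complexity of the Architecture of the Network

We now examine three ways of improving on the algorithm. The first is to abandon the star condition and take the best simplicial map. For real-valued functions, let $I$ be the complex with the single edge $[0,1]$.

**Proposition 5.** *Suppose that $g:|K|\to[0,1]$ varies by at most $h=2^{-t_2}$ on each simplex of $\operatorname{Sd}^{t_1}K$. Then some simplicial map from $\operatorname{Sd}^{t_1}K$ to $\operatorname{Sd}^{t_2}I$ is within $2h$ of $g$.*

**Proof.** Put $\varphi(v)=h\lfloor g(v)/h\rfloor$. On the vertices of a simplex, these values differ by at most $h$, so $\varphi$ is simplicial. Each of them is within $2h$ of every value of $g$ on that simplex. ∎

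The resulting bound is attained by individual functions, however smooth they are.

**Theorem 5.** *Let $n\ge2$ and $L=I$. Let $g:|K|\to[0,1]$ be Lipschitz, and suppose that it is $C^1$ and non-constant on some relatively open ball in a maximal simplex. Suppose also that $g$ is not a simplicial map from any $\operatorname{Sd}^{t_1}K$ to any $\operatorname{Sd}^{t_2}I$. Then, for all small $\epsilon$,*
$$c\,\epsilon^{-\kappa_n}\le C_{\min}(g,\epsilon)\le c'\epsilon^{-\kappa_n}.$$

**Proof.** The upper bound follows from Proposition 5 and Theorem 2, since $\kappa_n\ge1$.

*Step 1: edges along which $g$ varies by order $\rho^t$.* The vertices of the subdivisions are dense. Hence, for some $s$, the complex $\operatorname{Sd}^sK$ has a maximal simplex inside the ball with a vertex $v$ at which $\ell=Dg(v)\ne0$. The vector $z$ of this simplex at $v$ is non-zero, although its coordinates may have both signs.

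Let $M=BP$, where $P$ sorts $y$. By Proposition 1(b), there is a non-zero $q\ge0$ with $q^TM=\rho q^T$. The row $q^TB$ is a permutation of $\rho q^T$. If it were constant, then $q$ would be constant and positive, and $q^TB$ would be strictly decreasing. So $q^TB$ is non-constant and has positive sum. Its permutations therefore span $\mathbb R^n$, and $q^TBP'z\ne0$ for some permutation matrix $P'$.

By (2), there are descendants with vectors $M^jBP'z$ for all $j\ge0$, and
$$q^TM^jBP'z=\rho^j\,q^TBP'z .$$
Thus, for $t>s$, the complex $\operatorname{Sd}^tK$ has an edge $[v,w_t]$ with $|\ell(w_t-v)|\ge2c_0\rho^t$, for some constant $c_0>0$. Since $\|w_t-v\|=O(\rho^t)$, differentiability at $v$ gives

$$|g(w_t)-g(v)|\ge c_0\rho^t\qquad\text{for all large }t. \tag{6}$$

*Step 2: large $t_1$.* Let $\varphi_c$ have error $\delta$. Put $t=t_1$ and $h=2^{-t_2}$. Along an edge, $\varphi_c$ changes by $0$ or $\pm h$. So (6) gives $h+2\delta\ge c_0\rho^t$.

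Fix one edge $[a,b]$ of one subdivision with $g(a)\ne g(b)$. If $2\delta<|g(a)-g(b)|$, then $\varphi_c(a)\ne\varphi_c(b)$. In $\operatorname{Sd}^tK$, the segment $[a,b]$ is split into edges of length $O(2^{-t})$, and $\varphi_c$ changes by $\pm h$ along one of them. As $g$ is Lipschitz, $h\le2\delta+O(2^{-t})$. Therefore
$$4\delta\ge c_0\rho^t-O(2^{-t}).$$
Since $\rho\ge\frac35$, there is $T$ such that $\delta\ge c_0\rho^{t_1}/8$ whenever $t_1\ge T$. For large $T$, this also covers the case $2\delta\ge|g(a)-g(b)|$.

*Step 3: small $t_1$.* For each $t_1<T$, the function $g$ is non-constant on some simplex of $\operatorname{Sd}^{t_1}K$. This bounds $\delta$ away from zero for all large $t_2$. Only finitely many simplicial maps remain, and none of them equals $g$.

Hence a small error $\epsilon$ forces $t_1\ge T$ and $\rho^{t_1}\le8\epsilon/c_0$. This gives $((n+1)!)^{t_1}\ge c\,\epsilon^{-\kappa_n}$. ∎

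The second possibility is to subdivide only where needed. Call a finite family $\mathcal P$ an *$\epsilon$-cover for $g$* if:

- its members are maximal simplices of the complexes $\operatorname{Sd}^tK$, possibly with different values of $t$;
- they cover $|K|$;
- on each member, $g$ is within $\epsilon$ of some affine map.

No compatibility between the affine maps is required.

**Theorem 6.** *Let $n\ge2$. For all $K$ and $L$, there is a 1-Lipschitz map $g:|K|\to|L|$ with the following properties for small $\epsilon$.*

*(a) We have $C_{\min}(g,\epsilon)\ge c\,\epsilon^{-\kappa_n}$.*

*(b) Every $\epsilon$-cover for $g$ has at least $c\,\epsilon^{-\kappa_n'}$ members, where $\kappa'_n$ depends only on $n$ and*
$$\kappa_n'=\Big(1-O\Big(\frac{\log\log n}{\log n}\Big)\Big)\kappa_n\qquad(n\to\infty).$$

**Proof.** Identify an edge of $L$ isometrically with an interval $[0,a]$. Let $v$ be the fixed vertex from Theorem 2, let $Z=\{0\}\cup\{2^j:j\in\mathbb Z\}$, and put
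$$g(x)=\min\{a,\ \operatorname{dist}(\|x-v\|,Z)\}.$$
For $\epsilon\le a/4$, choose $2^j\in(8\epsilon,16\epsilon]$. At distances $0$, $\frac34 2^j$ and $2^j$ from $v$, the values of $g$ are $0$, $2^j/4$ and $0$. The middle value exceeds $2\epsilon$. So no affine map is within $\epsilon$ of $g$ on a segment from $v$ of length at least $16\epsilon$. Together with Theorem 2, this proves (a).

For (b), we show that very many orderings are almost as slow as the sorted one. Let $\eta=1/(n\log n)$. Give each index $k$ the label
$$j_k=\lfloor\eta^{-1}\log(1/y_k)\rfloor .$$
Call a permutation *slow* if it lists the labels in non-decreasing order, and let $Q$ be the number of slow permutations. If $P$ is slow, the $i$-th coordinate of $Py$ has the same label as the $i$-th largest coordinate of $y$. Hence

$$BPy\ge e^{-\eta}F(y)=e^{-\eta}\rho\,y. \tag{7}$$

Since $y_k\ge\frac12$, we have $\log(1/y_k)\le2d_k$. By Proposition 3, the sum $J$ of the labels satisfies $J\le2D_n/\eta=O(n\log^2n)$. The sequence of labels has exactly $n!/Q$ distinct rearrangements, and each is a non-negative integer vector with sum $J$. Thus
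$$\frac{n!}Q\le\binom{n+J}n\le\big(e(1+J/n)\big)^n .$$
It follows that $\log Q=\log(n+1)!-O(n\log\log n)$. As $\log(1/\rho)\ge1/(n+1)$, the number
$$\kappa_n'=\frac{\log Q}{\log(1/\rho)+\eta}$$
has the stated asymptotics.

Take a maximal simplex of $K$ at $v$, and choose $\ell$ so that its vector is $y$. By (2) and (7), it has $Q^t$ distinct $t$-th descendants with an edge at $v$ of length at least $(e^{-\eta}\rho)^t/\|\ell\|$. Take the largest $t$ for which this quantity is at least $16\epsilon$.

None of these $Q^t$ simplices is contained in a member of an $\epsilon$-cover. A member that contains an interior point of one of them must therefore be a descendant of it. Distinct simplices give distinct members, so the cover has at least $Q^t\ge c\,\epsilon^{-\kappa'_n}$ members. ∎

The third possibility comes from the definition of a triangulation in [11], which includes a homeomorphism. Give $X=|K|$ its Euclidean metric, and let $\tau:X\to|K|$ be any homeomorphism. Functions on $X$ are now approximated by $\varphi_c\circ\tau$, and the induced mesh is
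$$\tilde m_\tau(t)=\max\{\operatorname{diam}\tau^{-1}(\sigma):\sigma\in\operatorname{Sd}^tK\}.$$
Let $C_\tau(\epsilon)$ be the supremum of $C_{\min}(g\circ\tau^{-1},\epsilon)$ over all 1-Lipschitz functions $g:X\to[0,1]$, with $L=I$.

**Theorem 7.** *Every homeomorphism $\tau$ satisfies*
$$\tilde m_\tau(t)\ge c\,2^{-t}\qquad\text{and}\qquad C_\tau(\epsilon)\ge c\,\epsilon^{-\log_2(n+1)!}$$
*for all $t$ and all small $\epsilon$. There is a homeomorphism $\tau$ for which*
$$\tilde m_\tau(t)\le2n\,2^{-t}\operatorname{mesh}(K)\qquad\text{and}\qquad C_\tau(\epsilon)\le c'\epsilon^{-\log_2(n+1)!}.$$

**Proof.** *Lower bounds.* An edge of $K$ is split into $2^t$ edges of $\operatorname{Sd}^tK$. By the triangle inequality, the preimage of one of them is an arc whose endpoints $a,b$ satisfy $\|a-b\|\ge c\,2^{-t}$.

Take the largest $t$ with $c\,2^{-t}>4\epsilon$, and put $g=\min\{1,\operatorname{dist}(\cdot,\{a,b\})\}$. This function vanishes at both ends of the arc and exceeds $2\epsilon$ somewhere on it. If $t_1\le t$, then $\varphi_c$ is affine on the corresponding edge, so its error exceeds $\epsilon$. This gives the lower bound on $C_\tau$.

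*Construction.* We perturb Segal's edgewise subdivision [14] so that it acquires the combinatorics of $\operatorname{Sd}$. Let $K_0=K$, with its vertices totally ordered. Suppose that the simplices of $K_t$ have vertex orders that are compatible with taking faces. Put $\eta_t=2^{-t-3}/n$. In each simplex $\xi\in K_t$, with barycenter $b(\xi)$, choose the relatively interior point
$$p(\xi)=(1-\eta_t)\,\frac{\operatorname{first}(\xi)+\operatorname{last}(\xi)}2+\eta_t\,b(\xi).$$
The simplices $(p(\xi_0),\dots,p(\xi_j))$ with $\xi_0\subsetneq\dots\subsetneq\xi_j$, ordered as written, form a subdivision $K_{t+1}$ of $K_t$. It is isomorphic to $\operatorname{Sd}K_t$.

Let $\Lambda_t$ be the largest length of the polygonal path through the ordered vertices of a maximal simplex of $K_t$. Then $\operatorname{mesh}(K_t)\le\Lambda_t$ and $\Lambda_0\le n\operatorname{mesh}(K)$.

Along a chain $\xi_0\subsetneq\dots\subsetneq\xi_n$, the first vertex moves backwards on the path of $\xi_n$ and the last vertex moves forwards. They start at the same point, so together they travel at most $\Lambda_t$. Their midpoint therefore travels at most $\Lambda_t/2$. The barycenter travels at most $n\Lambda_t$. Hence
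$$\Lambda_{t+1}\le\big(\tfrac12+n\eta_t\big)\Lambda_t=\tfrac12\big(1+2^{-t-2}\big)\Lambda_t,$$
and so $\operatorname{mesh}(K_t)\le2n\,2^{-t}\operatorname{mesh}(K)$.

*Passage to the limit.* Let $f_t:|\operatorname{Sd}^tK|\to|K_t|$ be the natural simplicial isomorphism. For $\sigma\in\operatorname{Sd}^tK$ and $s\ge t$, we have $f_s(\sigma)=f_t(\sigma)$. The maps $f_t$ thus converge uniformly to a continuous surjection $f:|K|\to X$ with $f(\sigma)\subseteq f_t(\sigma)$.

Two distinct points lie in disjoint simplices of $\operatorname{Sd}^tK$ for large $t$, so $f$ is injective. By compactness, it is a homeomorphism. The map $\tau=f^{-1}$ has the required induced mesh, and Proposition 5 gives the bound on $C_\tau$. ∎

## 7. Example

For triangles, the cone $z_2/2\le z_1\le z_2$ is invariant under $F$. On it, $F(z)=(z_2/2,\ (z_1+z_2)/3)$. Consequently,
$$\mu_2(t+1)=\tfrac13\,\mu_2(t)+\tfrac16\,\mu_2(t-1)\qquad(t\ge1).$$
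The sharp constants that replace $(2/3)^t$ are
$$1,\quad\tfrac23,\quad\tfrac7{18},\quad\tfrac{13}{54},\quad\tfrac{47}{324},\quad\dots$$
We obtain $\rho_2=(1+\sqrt7)/6$ and $\theta_2=1+\sqrt7$.

For $n=3$ and $n=4$, eigenvectors of $F$ are
$$\Big(\frac1{2\rho},\ \frac1{3\rho-1},\ 1\Big)\qquad\text{and}\qquad\Big(\frac1{2\rho},\ \frac{1+a}{3\rho},\ 1,\ a\Big),\quad a=\frac45+\frac1{10\rho^2},$$
where $\rho$ is the root listed in the table below. Their values are approximately $(0.738,\,0.970,\,1)$ and $(0.689,\,0.914,\,1,\,0.990)$. These values fix the sorting order, and $F(y)=\rho y$ can then be checked by substitution. In dimension four, the sorting order is no longer a reversal.

| $n$ | Equation for $\rho_n$ | $\rho_n$ | Exponent from (1) | $\kappa_n$ | $\log_2(n+1)!$ |
|---|---|---|---|---|---|
| 2 | $6\rho^2-2\rho-1=0$ | 0.6076 | 4.42 | 3.60 | 2.58 |
| 3 | $24\rho^3-14\rho^2-3\rho+1=0$ | 0.6771 | 11.05 | 8.15 | 4.58 |
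| 4 | $120\rho^4-54\rho^3-18\rho^2-3\rho-1=0$ | 0.7259 | 21.45 | 14.94 | 6.91 |

The table and Proposition 1(c) show that $\rho_n>1/\sqrt2$ exactly when $n\ge4$. These are therefore the dimensions in which barycentric subdivision is slower than the rate guaranteed for Delaunay refinement in [16]. In the same dimensions, the dimension-free mesh estimate $2^{-(t-1)/2}$, mentioned in passing in [2, Section 3], fails for large $t$.

Finally, consider the two complexes in the example of [11]: the tetrahedron with vertices $0,e_1,e_2,e_3$ and a triangle. On 1-Lipschitz maps between them, the algorithm has worst-case exponent
$$\kappa_{3,2}=\kappa_3(\kappa_2-1)\approx21.2 .$$
On the same tetrahedron, the affine function $g(x)=x_1/3$ takes a non-dyadic value at a vertex, so Theorem 5 applies to it. Its minimal complexity has order $\epsilon^{-\kappa_3}$, with $\kappa_3\approx8.15$.

## 8. Conclusion

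We have found the optimal mesh bound for iterated barycentric subdivision in every dimension and at every step, and we have used it to determine the cost of the construction in [11]. For real-valued Lipschitz functions, the exponent is $\kappa_n\sim n^2\log n/\beta$. Neither smoothness nor a better simplicial map lowers it, and adaptive refinement does not change its leading term. The best homeomorphism lowers it to $\log_2(n+1)!$. Reaching the exponent $n$ requires a different subdivision when $n\ge2$.

Some quantities remain undetermined. We have no closed form for $\beta$, or for $\theta_m$ with $m\ge3$. For targets of dimension $m\ge2$, our results place the worst-case exponent of $C_{\min}$ only between $\kappa_n$ and $\kappa_{n,m}$.
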